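\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithmic,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}[theorem]{Proposition}
\newcommand{\AF}{V_{\mathrm{AF}}}
\newcommand{\FF}{V_{\mathrm{FF}}}
\newcommand{\VR}{V_{\mathrm{R}}}
\newcommand{\VG}{V_{\mathrm{gr}}}
\newcommand{\VL}{V_{\mathrm{loc}}}
\newcommand{\pg}{\phi^{\mathrm{gr}}}
\newcommand{\pw}{\phi^{\mathrm{wh}}}
\begin{document}
\title{Hybrid Placement with Vanishing Loss per Stored Copy for Heavily Loaded Random Video-on-Demand Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a video-on-demand system in which each peer reaches $L$ random caches out of $n$ and draws its request from a Zipf law with exponent $\beta$. Yang and Hajek proposed a hybrid of whole and coded storage and bounded its distance from the best hybrid of the same type. We give a near-linear time policy that matches or exceeds that best hybrid on every instance, and we bound its distance from the unrestricted fractional optimum. Let $S$ be the total storage and $\omega$ the mean number of requests per cache for the video of rank $LS/n$. For fixed $L\ge2$, fixed $\beta$ and large $\omega$, the expected loss is $O(S\omega^{-\gamma}\log^{1+\gamma}\omega)$ peers, where $\gamma=1/(2L-2)$, uniformly in $n>L$. In contrast, the best earlier hybrid loses $(1+o(1))S/(2\beta)$ peers when $\omega\to\infty$, $n\gg\log\omega$, $S/n\gg\sqrt\omega$ and the catalog is large enough. For $L\ge3$ and sufficiently large systems, the exponent $\gamma$ is exact, and our loss is asymptotically the least possible with fragments of size $1/L$.
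\end{abstract}

\section{Introduction}

A video-on-demand (VoD) provider relieves its central server by installing caches close to the peers. A peer downloads what it can from the few caches it reaches, and the server supplies the rest. The content placement problem asks what the caches should hold so that they carry as much of the traffic as possible.

A video may be stored whole, or in fractions produced by a maximum-distance-separable (MDS) code. The placement may be fixed in advance, or adapted to the requests. Adaptive fractional placement serves the most peers, but it calls for a large linear program, and its fraction sizes change with the demand.

Yang and Hajek \cite{YH} therefore proposed a hybrid in which each video receives either a fixed fractional or an adaptive whole placement. Their guarantee \cite[Prop.~VI.1]{YH} is that a greedy allocation serves at least $V^*-\Delta(m^*)$ peers. Here $V^*$ is the value of the best such hybrid, and $\Delta(m^*)$ is the largest gap between one video's service curve and its concave hull. The distance from $V^*$ to the adaptive fractional optimum $\AF$ was examined only by simulation.

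We strengthen this guarantee by adding one option to the hybrid. When each peer reaches $L$ caches, fixed fractional placement gives every cache a coded fragment of size $1/L$. We allow these same fragments to be kept only at the caches that see the most requests. Let $\VR$ be the value of the resulting \emph{ranked hybrid} policy. Suppose there are $n>L$ caches with total storage $S=nk/L$, where $k$ is an integer. Let $\omega$ be the mean number of requests per cache for the $k$th most popular video, and put $\gamma=1/(2L-2)$. For random connections and Zipf demand, with $L\ge2$ and the exponent $\beta>0$ fixed, we prove the following.

\textbf{1.} On every instance $\VR\ge V^*$. For large $\omega$,
\[
E[\AF-\VR]=O(S\omega^{-\gamma}\log^{1+\gamma}\omega).
\]
If $n^{L-1}\ll\sqrt{\omega/\log\omega}$ and $S$ is at most polynomial in $\omega$, then $\VR=\AF$ with probability tending to one (Theorem~\ref{thm:main}).

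\textbf{2.} Under equal per-cache capacities, a rule with no communication between caches obeys the same expected loss bound, up to an added term $O((S/n)\log\omega)$ (Theorem~\ref{thm:local}).

\textbf{3.} If $\omega\to\infty$, $n\gg\log\omega$, $k\gg\sqrt\omega$ and there are at least $2k$ videos, then $V^*$ falls short of $\AF$ by $(1+o(1))S/(2\beta)$ in expectation. Both new policies recover all but a vanishing fraction of this amount (Theorem~\ref{thm:gain}).

\textbf{4.} If moreover $L\ge3$, $n\ge\omega^3$ and $k\ge\omega$, then the exponent $\gamma$ is exact. The expected loss of the ranked hybrid is then within a factor $1+o(1)$ of the least achievable with multiples of $1/L$ (Theorem~\ref{thm:converse}).

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Sections~\ref{sec:single} and~\ref{sec:singlecomp} define and compare policies for one video. Section~\ref{sec:multi} gives the policies for many videos and proves their guarantees. Section~\ref{sec:multicomp} proves the last two results, and Section~\ref{sec:con} concludes.

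\section{Related Work}\label{sec:related}

The model, the reduction to single video service curves, greedy peeling, and allocation along concave hulls are all taken from Yang and Hajek \cite{YH}. They attribute the fractional program to H.~Zhang; see also Lee \cite{Lee}. Tan and Massouli\'e \cite{TM} treat a loss network model in which upload capacity is limited. Chan and Xu \cite{CX} round a linear program for VoD storage and approach the optimum as the number of segments per video grows. Our code dimension stays equal to $L$.

Shanmugam et al.\ \cite{Femto} study placement on arbitrary topologies. They show that coded placement is a linear program and that whole placement is NP-hard. For equal link delays they obtain the ratio $1-(1-1/L)^L$ by the pipage rounding of Ageev and Sviridenko. Pint\'er and Stangl \cite{PS} show that whole placement is fixed-parameter tractable in the number of caches. Bioglio et al.\ \cite{BGL} optimize MDS placements from the popularity law rather than the realized requests. Takabe et al.\ \cite{TMH} show that uniform fractions solve the single video linear program on biregular graphs. Our gain comes from the fluctuations in the request counts, which biregular graphs lack. We know of no earlier analysis of the gap between the hybrid of \cite{YH} and the adaptive fractional optimum in this random model.

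Our local rule is the classical least-frequently-used rule, applied to coded fragments. The certificate in Proposition~\ref{pro:exact} is the decomposition behind McNaughton's scheduling rule \cite{McN}. We also use symmetrization, the Chernoff, Bernstein and Efron--Stein inequalities \cite{BLM}, and the Ledoux--Talagrand contraction principle in the form given by Meir and Zhang \cite{MZ}.

\section{Model and Assumptions}\label{sec:model}

Peers act independently. Each requests video $m$ with probability $p(m)\propto m^{-\beta}$. Independently of its request, it is connected to a uniformly random set of $L$ caches. Videos have unit size and unit rate, bandwidth is unconstrained, and coded fractions from different caches add. We fix $L\ge2$ and $\beta>0$; the simulations in \cite{YH} use $L=4$ and $\beta=0.8$.

\subsection{Problem Formulation}

We use the following notation.
\begin{itemize}
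\item $H$, $U$, $M$: the caches, peers and videos, with $n=|H|>L$
\item $N_u$: the caches connected to peer $u$
\item $U_m$: the peers requesting video $m$
\item $D_{hm}$: the number of peers of $U_m$ connected to cache $h$
\item $d_m=|U|p(m)L/n$: the mean of the binomial count $D_{hm}$
\item $S=nk/L$: the total storage, with $1\le k\le|M|$ an integer
\item $\omega=d_k$: the load, so that $d_m=\omega(k/m)^\beta$
\end{itemize}
Write $y_+=\max(y,0)$, $y_-=(-y)_+$ and $w(A)=\sum_{h\in A}w_h$.

A placement $w\in[0,1]^H$ of video $m$ uses storage $w(H)$ and serves
\begin{align}
F_m(w)&=\sum_{u\in U_m}\min\{w(N_u),1\}\nonumber\\
&=\sum_hD_{hm}w_h-\sum_{u\in U_m}(w(N_u)-1)_+ \label{eq:waste}
\end{align}
peers. We call the last sum the \emph{waste}. The adaptive fractional optimum is
\[
\AF=\max\Big\{\sum_mF_m(w^m):\ \sum_mw^m(H)\le S\Big\}.
\]
This total storage constraint is the one imposed on the hybrid in \cite{YH}. We write $\AF^{\mathrm{pc}}$ for the optimum when each cache may hold at most $S/n$. The \emph{uniform} placement $w\equiv1/L$ serves all of $U_m$. The fixed fractional policy applies it to the first $k$ videos and serves $\FF=\sum_{m\le k}|U_m|$ peers.

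\subsection{Asymptotic Conventions}

Fix $a\ge3$; the choice $a=3$ suffices unless a statement mentions $a$. Implied constants and constants $c>0$ depend only on $L,\beta,a$. In probabilistic statements, $\omega$ exceeds a threshold depending only on these three numbers. Put
\begin{gather*}
\ell=\log\omega,\qquad \epsilon=\omega^{-a},\qquad t=\kappa\sqrt{\omega\ell},\\
B=(12L+2)t,\qquad I=[\omega-t,\omega+t].
\end{gather*}
By Bernstein's inequality we can choose the constant $\kappa\ge3$ so that
\begin{equation}\label{eq:bern}
P\Big\{|X|>\frac t{12L}\Big\}+E\Big(|X|-\frac t{12L}\Big)_+\le\epsilon
\end{equation}
whenever $X$ is a sum of independent centered variables in $[-1,1]$ with total variance at most $4\omega$. We take $\omega$ large enough that $B\le\omega/2$. A random variable $Z\ge0$ is \emph{negligible} if $EZ+P\{Z>0\}=O(S\epsilon)$.

\section{Single Video Placement Policy Analysis}\label{sec:single}

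\subsection{Ranked Fragment Placement}

Encode a video once with an $(n,L)$ MDS code and associate one fragment with each cache. A placement in $\{0,1/L\}^H$ has no waste. By \eqref{eq:waste}, the best way to store $j$ fragments is therefore at the $j$ caches with the largest counts $D_{hm}$. We call these the \emph{ranked placements}, $0\le j\le n$.

The \emph{hybrid menu} of video $m$ consists of the ranked placements and the successive whole placements produced by greedy peeling \cite{YH}. Greedy peeling repeatedly stores a whole copy at a cache connected to the most unserved peers of $U_m$. The menu thus contains the empty placement, the uniform placement, and a single whole copy at a cache of largest count.

The \emph{service curve} of a set of placements is the least nondecreasing concave function on $[0,\infty)$ that lies above all the points $(w(H),F_m(w))$. Let $g_m$ be the service curve of the hybrid menu. A point between two vertices is achieved by cutting each chunk of the video into two parts, in the appropriate proportions, and storing each part by one of the two placements.

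\subsection{Profit at a Storage Price}

For a price vector $\lambda\in[0,\infty)^H$, the \emph{profit} of $w$ is $F_m(w)-\sum_h\lambda_hw_h$. A scalar price stands for a constant vector. We denote the largest profit
\begin{itemize}
\item over $[0,1]^H$ by $\phi_m(\lambda)$,
\item over the grid $\{0,1/L,2/L,\dots,1\}^H$ by $\pg_m(\lambda)$,
\item over the hybrid menu by $\psi_m(\lambda)$,
\item over $\{0,1\}^H$ by $\pw_m(\lambda)$.
\end{itemize}
The profit of the uniform placement and the largest profit over $\{0,1/L\}^H$ are, respectively,
\begin{align*}
\pi_m(\lambda)&=\frac1L\sum_h(D_{hm}-\lambda_h),\\
\chi_m(\lambda)&=\frac1L\sum_h(D_{hm}-\lambda_h)_+ .
\end{align*}
At a scalar price, the definitions and \eqref{eq:waste} give
\begin{equation}\label{eq:chain}
\pi_m\le\chi_m\le\psi_m\le\pg_m\le\phi_m\le L\chi_m .
\end{equation}
With $\psi_m$ omitted, this holds at vector prices too.

\section{Single Video Placement Policy Comparisons}\label{sec:singlecomp}

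We will see that only prices in $I$ matter. Call video $m$ \emph{unpopular} if $d_m\le\omega-2t$, \emph{popular} if $d_m\ge\omega+12Lt$, and \emph{critical} otherwise. A critical video has $m/k=1+O(t/\omega)$, so the set $J$ of critical videos satisfies
\begin{equation}\label{eq:J}
|J|\le1+O(kt/\omega).
\end{equation}

\subsection{Unpopular Videos}

These videos are almost never worth storing, however many there are. Let $k_1=16^{1/\beta}k$.

\begin{pro}\label{pro:unpop}
For each cache $h$,
\begin{equation}\label{eq:far}
\sum_{m>k_1}E\big[D_{hm}\mathbf 1\{D_{hm}\ge\omega/2\}\big]=O(k\epsilon).
\end{equation}
For each $\lambda\in I$, the sum of $\chi_m(\lambda)$ over the videos with $d_m\le\lambda-t$ is negligible.
\end{pro}

\begin{proof}
For $m>k_1$ put $\rho_m=2e(k/m)^\beta<1/2$. For integers $j\ge\omega/2$ we have $P\{D_{hm}\ge j\}\le(ed_m/j)^j\le\rho_m^j$. Once $\omega\ge8/\beta$, the $m$th term of \eqref{eq:far} is therefore
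\[
O(\omega\rho_m^{\omega/2})=O\big(\omega2^{-\omega/4}(k/m)^2\big).
\]
Summing proves \eqref{eq:far}. For the second claim, use \eqref{eq:far} when $m>k_1$, and apply \eqref{eq:bern} to $D_{hm}-d_m$ for each of the $O(nk)$ remaining pairs $(h,m)$.
\end{proof}

\subsection{Popular Videos}

For these videos the uniform placement is almost optimal. The proof uses the contraction principle \cite{MZ}: if the $\xi_u$ are independent uniform signs, $\theta$ is $1$-Lipschitz, and $f$ and the $f_u$ are bounded functions, then
\begin{multline}\label{eq:contract}
E\sup_x\Big[f(x)+\sum_u\xi_u\theta(f_u(x))\Big]\\
\le E\sup_x\Big[f(x)+\sum_u\xi_uf_u(x)\Big].
\end{multline}

\begin{pro}\label{pro:pop}
Let $\lambda\in I$, $t\le\tau\le12Lt$ and $d_m\ge\lambda+\tau$. Let $Z$ be the supremum of $\phi_m-\pi_m$ over price vectors whose coordinates are all within $\tau/(12L)$ of $\lambda$. Then $EZ+P\{Z>0\}=O(n\epsilon)$.
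\end{pro}

\begin{proof}
Put $\sigma=\tau/(12L)$ and $x_h=w_h-1/L$. Then $F_m(w)=|U_m|-Y(x)$, where $Y(x)=\sum_{u\in U_m}x(N_u)_-$. Hence $Z\le R(\sigma)$, where
\[
R(s)=\max_{x\in[-1,1]^H}\big[s\|x\|_1-\lambda x(H)-Y(x)\big].
\]
Deleting peers can only increase $R$. After independent thinning we may thus assume $d_m=\lambda+\tau$.

Let $N$ be a uniformly random $L$-set of caches. For an $(L+1)$-set $A$ and $h\in A$,
\[
x_h=\frac1L\sum_{i\in A}x(A\setminus\{i\})-x(A\setminus\{h\}).
\]
So $\sum_{h\in A}|x_h|\le3\sum_{h\in A}|x(A\setminus\{h\})|$. Averaging over $A$ gives $\|x\|_1\le3nE|x(N)|$. Since $x(H)=(n/L)Ex(N)$ and $\tau\le\lambda$,
\begin{align*}
EY(x)+\lambda x(H)&=\frac nL\,E\big[\tau\,x(N)_-+\lambda\,x(N)_+\big]\\
&\ge4\sigma\|x\|_1 .
\end{align*}
Thus $R(2\sigma)\le\max_x[EY(x)-Y(x)-2\sigma\|x\|_1]$.

Now $Y$ is a sum of independent terms, one for each peer. Symmetrization, followed by \eqref{eq:contract}, yields
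\begin{align*}
ER(2\sigma)&\le2E\max_x\Big[\sum_{u\in U_m}\xi_u\,x(N_u)_--\sigma\|x\|_1\Big]\\
&\le2E\max_x\Big[\sum_{u\in U_m}\xi_u\,x(N_u)-\sigma\|x\|_1\Big]\\
&=2\sum_hE(|X_h|-\sigma)_+ ,
\end{align*}
where $X_h=\sum_{u\in U_m:\,h\in N_u}\xi_u$ has variance $d_m\le4\omega$. By \eqref{eq:bern}, $EZ\le ER(2\sigma)\le2n\epsilon$.

The function maximized in $R(\sigma)$ is positively homogeneous. If $R(\sigma)>0$, it is therefore positive at some $x$ with $\|x\|_\infty=1$, and then $R(2\sigma)\ge\sigma\ge1$. Markov's inequality gives $P\{Z>0\}\le2n\epsilon$.
\end{proof}

\subsection{Critical Videos}

To improve on ranked fragments, a placement must store more than $1/L$ on some set of caches. Unless this set is small, the waste exceeds the gain. For $2\le j\le L$ put $\eta_j=(t/\omega)^{1/(j-1)}$. Note that $t\eta_j\ge t^2/\omega\ge1$ and $\eta_L=O((\ell/\omega)^\gamma)$. Let $\nu_j(A)$ be the number of peers of $U_m$ with at least $j$ caches in $A$.

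\begin{pro}\label{pro:crit}
For a critical video $m$,
\begin{align}
E\sup_{\lambda\in I^H}(\phi_m-\chi_m)(\lambda)&=O(t+nt\eta_L),\label{eq:critA}\\
E\,\pw_m(\omega)&=O(t+nt\eta_2).\label{eq:critW}
\end{align}
If $L\ge3$, then also
\begin{equation}\label{eq:critG}
E\sup_{\lambda\in I}(\pg_m-\chi_m)(\lambda)=O(t+nt\eta_{L-1}).
\end{equation}
\end{pro}

\begin{proof}
Put $b_h=D_{hm}-\lambda_h$, and define
\begin{align*}
\Gamma&=\sum_h(D_{hm}-d_m-t)_+,\\
\Xi_j&=\max_{A\subseteq H}\big[B|A|-\nu_j(A)/L\big]\ge0 .
\end{align*}
Then $b_h\le B+(D_{hm}-d_m-t)_+$, and $E\Gamma+P\{\Gamma>0\}\le n\epsilon$ by \eqref{eq:bern}. With $y_h=(w_h-1/L)_+$, \eqref{eq:waste} bounds the profit of $w$ by
\[
\chi_m(\lambda)+\Gamma+B\sum_hy_h-\text{waste}.
\]
Peer $u$ contributes at least $\min_{h\in N_u}y_h$ to the waste. Writing $A_s=\{h:y_h>s\}$, we get
\[
B\sum_hy_h-\text{waste}\le\int_0^1\big[B|A_s|-\nu_L(A_s)\big]ds\le\Xi_L .
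\]
Hence $\phi_m-\chi_m\le\Gamma+\Xi_L$ on $I^H$.

For a grid placement and $L\ge3$, let $A=\{h:w_h\ge2/L\}$. Then $\sum_hy_h\le|A|$, and a peer with $L-1$ caches in $A$ wastes at least $(L-2)/L\ge1/L$. Hence $\pg_m-\chi_m\le\Gamma+\Xi_{L-1}$. Finally, whole copies on a set $A$ have profit at most $\Gamma+B|A|-\nu_2(A)$, so $\pw_m(\omega)\le\Gamma+\Xi_2$.

It remains to bound $E\Xi_j$. For fixed $A$, the variable $\nu_j(A)$ is binomial. Its mean $\mu(A)$ is at least $(nd_m/L)(|A|/2n)^j$ when $|A|\ge2L$. Also $E\exp(\mu(A)/2-\nu_j(A))\le1$. Summing over the $2^n$ sets and using Jensen's inequality gives
\begin{equation}\label{eq:union}
E\max_A\big[\mu(A)/2-\nu_j(A)\big]\le n\log2 .
\end{equation}
Consequently
\begin{align*}
E\Xi_j&\le n+2LB+n\max_{\alpha\ge0}(B\alpha-c\,\omega\alpha^j)\\
&=O(t+nt\eta_j).\qedhere
\end{align*}
\end{proof}

When $n$ is small, the term $t$ dominates \eqref{eq:critA}. The whole copies in the hybrid menu remove it.

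\begin{pro}\label{pro:exact}
Suppose that
\begin{equation}\label{eq:dense}
\binom{n-1}{L-1}\le\frac{\omega}{4LB},
\end{equation}
and let $m$ be critical. With probability $1-O(n\epsilon)$, $\phi_m=\psi_m$ on $I$. Moreover $E\sup_{\lambda\in I}(\phi_m-\psi_m)(\lambda)=O(n)$.
\end{pro}

\begin{proof}
For an $L$-set $N$, the number of peers of $U_m$ with $N_u=N$ is binomial with mean $d_m/\binom{n-1}{L-1}\ge2LB$. It is below $LB$ with probability at most $e^{-LB/4}$, and there are at most $n\omega$ sets $N$. So, with probability $1-O(n\epsilon)$, all these numbers are at least $LB$ and $\Gamma=0$. Assume this event holds.

Fix $\lambda\in I$, and let
\[
b_h=(D_{hm}-\lambda)_+\le B,\qquad T=\max\{\max_hb_h,\ b(H)/L\}.
\]
The ranked placements and the single whole copy show that $\psi_m(\lambda)\ge T$. We prove $\phi_m(\lambda)\le T$, which is clear if $T=0$.

Otherwise $b/T$ lies in the polytope $\{x\in[0,1]^H:x(H)\le L\}$, whose vertices are integral. Hence $b=\sum_A\alpha_A\mathbf 1_A$ over sets with $1\le|A|\le L$, where $\alpha_A\ge0$ and $\sum_A\alpha_A\le T$. Extend each $A$ to an $L$-set, and let $\alpha'_N$ be the total weight assigned to $N$. Every set assigned to $N$ meets $N$, so $\alpha'_N\le b(N)\le LB$. For every placement $w$,
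\begin{align*}
\sum_hb_hw_h&\le\sum_N\alpha'_Nw(N)\\
&\le T+\sum_N\alpha'_N(w(N)-1)_+\le T+\text{waste}.
\end{align*}
By \eqref{eq:waste}, $\phi_m(\lambda)\le T$.

Off the event we use $\phi_m-\psi_m\le nB+\Gamma$. Since $n-1\le\binom{n-1}{L-1}$, \eqref{eq:dense} gives $nB\le\omega$. The expectation is therefore $O(n\omega\epsilon)=O(n)$.
\end{proof}

\section{Multiple Video Placement Policy}\label{sec:multi}

\subsection{Reduction to the Critical Videos}

Given a service curve for each video, consider the largest sum of their values over allocations $C_m\ge0$ with $\sum_mC_m\le S$. For the hybrid menus this maximum is $\VR$, and for the grid we call it $\VG$. For the whole cube it is $\AF$, because $F_m$ is concave. Let $\zeta$ be $\psi$, $\pg$ or $\phi$, and let $V_\zeta$ be the corresponding maximum. Linear programming duality gives
\begin{equation}\label{eq:dual}
V_\zeta=\min_{\lambda\ge0}\Lambda_\zeta(\lambda),\qquad \Lambda_\zeta(\lambda)=\lambda S+\sum_m\zeta_m(\lambda).
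\end{equation}
The minimizing price is random. To control it, define
\begin{align*}
Z_0&=\sum_{m\le k}(\phi_m-\pi_m)(\omega-t)+L\sum_{m>k}\chi_m(\omega+t),\\
Z_1&=\sum_{\text{popular}}\sup_{I^H}(\phi_m-\pi_m)+L\!\!\sum_{\text{unpopular}}\!\!\chi_m(\omega-t).
\end{align*}

\begin{pro}\label{pro:price}
The variables $Z_0$ and $Z_1$ are negligible. For $\zeta\in\{\psi,\pg,\phi\}$,
\begin{gather}
\min_{\lambda\in I}\Lambda_\zeta(\lambda)\le V_\zeta+Z_0,\label{eq:clip}\\
\sum_{m\notin J}(\phi_m-\chi_m)(\lambda)\le Z_1\quad\text{for all }\lambda\in I^H.\label{eq:outside}
\end{gather}
Furthermore, either $|J|=O(kt/\omega)$, or $\AF\le\FF+Z_0+Z_1$ on every instance.
\end{pro}

\begin{proof}
Negligibility follows from Proposition~\ref{pro:unpop} and from Proposition~\ref{pro:pop}, applied to at most $k$ videos with $(\lambda,\tau)=(\omega-t,t)$ and with $(\lambda,\tau)=(\omega,12Lt)$. Inequality \eqref{eq:outside} follows from \eqref{eq:chain}.

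The uniform placement serves every peer, so some placement attaining $\zeta_m(\lambda)$ uses storage at most $n/L$. Thus $\zeta_m$ is nonnegative, nonincreasing and $(n/L)$-Lipschitz. For $\lambda>\omega+t$, since $S=nk/L$,
\begin{align*}
\Lambda_\zeta(\lambda)&\ge(\omega+t)S+\sum_{m\le k}\zeta_m(\omega+t)\\
&\ge\Lambda_\zeta(\omega+t)-Z_0 .
\end{align*}
Next, $\lambda S+\sum_{m\le k}\pi_m(\lambda)=\FF$ at every price. For $\lambda<\omega-t$ this gives
\[
\Lambda_\zeta(\lambda)\ge\FF+\sum_{m>k}\zeta_m(\omega-t)\ge\Lambda_\zeta(\omega-t)-Z_0 .
\]
These two bounds prove \eqref{eq:clip}.

If every video $m>k$ is unpopular, then $\AF\le\Lambda_\phi(\omega-t)\le\FF+Z_0+Z_1$. Otherwise $(1+1/k)^{-\beta}>1-2t/\omega$, so $1=O(kt/\omega)$, and \eqref{eq:J} applies.
\end{proof}

\subsection{Ranked Hybrid Placement Policy}

Algorithm~\ref{alg:ranked} attains $\VR$, because taking the steepest edges first is optimal for a sum of concave piecewise linear functions.

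\begin{algorithm}
\caption{Ranked hybrid placement}\label{alg:ranked}
\begin{algorithmic}[1]
\STATE For each requested video, sort its positive counts, run greedy peeling, and compute the service curve $g_m$
\STATE Sort the edges of positive slope of all the curves by decreasing slope
\WHILE{storage and edges remain}
\STATE Take the next edge, or as much of it as fits
\ENDWHILE
\STATE Store each video by the placement at the vertex it has reached; if one video stops inside an edge, split it between the two endpoint placements
\end{algorithmic}
\end{algorithm}

For comparison, let $f_m(C)$ be the larger of the fixed fractional value $|U_m|\min\{LC/n,1\}$ and the interpolated greedy peeling value at storage $C$. As in \cite{YH}, $V^*$ is the maximum of $\sum_mf_m(C_m)$ subject to $\sum_mC_m\le S$, and $\overline V$ is the same maximum for the concave hulls of the $f_m$. We compute both on the realized instance, which can only favor the earlier hybrid.

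\begin{theorem}\label{thm:main}
Fix $L\ge2$ and $\beta>0$, and let $\gamma=1/(2L-2)$.
\begin{enumerate}
\item[(i)] On every instance, Algorithm~\ref{alg:ranked} uses $O(|U|\log|U|)$ operations and $\VR\ge\overline V\ge V^*$.
\item[(ii)] For large $\omega$, uniformly in $n>L$, $k$ and $|M|$,
\[
E[\AF-\VR]=O\big(S\omega^{-\gamma}\log^{1+\gamma}\omega\big).
\]
\item[(iii)] For each fixed $a\ge3$ there is $c>0$ such that, if $\omega$ is large and $\binom{n-1}{L-1}\le c\sqrt{\omega/\log\omega}$, then $\VR=\AF$ with probability $1-O(S\omega^{-a})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) At most $L|U|$ counts are positive, and fragments at caches with count zero do not affect $g_m$. Peeling with a priority queue makes at most $L$ updates per peer. The remaining steps are sorting and planar hull computations on $O(|U|)$ items. The hybrid menu contains the peeling placements and both ends of the rising segment of the fixed fractional curve. So $g_m$ lies above the concave hull of $f_m$.

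(ii) Evaluate $\Lambda_\phi$ at a minimizer of $\Lambda_\psi$ on $I$. By \eqref{eq:dual}--\eqref{eq:outside},
\begin{equation}\label{eq:reduce}
\AF-\VR\le Z_0+Z_1+\sum_{m\in J}\sup_{I}(\phi_m-\psi_m).
\end{equation}
Each term of the sum has mean $O(nt\eta_L)$. If \eqref{eq:dense} holds, this follows from Proposition~\ref{pro:exact}. If it fails, then $n^{L-1}>\omega/(4LB)$, so $1=O(n\eta_L)$, and it follows from \eqref{eq:critA}.

Since $\VR\ge\FF$, the last part of Proposition~\ref{pro:price} lets us assume $|J|=O(kt/\omega)$. The sum in \eqref{eq:reduce} then has mean $O(nkt^2\eta_L/\omega)=O(S\ell\eta_L)$, as required.

(iii) For small $c$ the hypothesis implies \eqref{eq:dense}. Since $|J|=O(k)$, Propositions~\ref{pro:exact} and~\ref{pro:price} show that the right side of \eqref{eq:reduce} vanishes with probability $1-O(S\epsilon)$.
\end{proof}

Since $E\AF\ge E\FF\ge S\omega$, the relative loss in (ii) is $O(\omega^{-1-\gamma}\log^{1+\gamma}\omega)$.

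\subsection{Local Placement under Per-Cache Constraints}

In the \emph{local policy}, each cache keeps its own fragment of the $k$ videos for which it sees the most requests. Each cache then holds exactly $S/n$. If $K_h$ is the sum of the $k$ largest counts at $h$, the policy serves $\VL=\sum_hK_h/L$ peers. Clearly $\FF\le\VL\le\VR$.

\begin{theorem}\label{thm:local}
For fixed $L\ge2$ and $\beta>0$ and large $\omega$, uniformly in $n>L$, $k$ and $|M|$,
\[
E[\AF^{\mathrm{pc}}-\VL]=O\Big(S\omega^{-\gamma}\log^{1+\gamma}\omega+\frac{S\log\omega}{n}\Big).
\]
\end{theorem}

\begin{proof}
Since $\AF^{\mathrm{pc}}\le\AF$ and $\VL\ge\FF$, we may again assume $|J|=O(kt/\omega)$. Let $D_{(1)}\ge D_{(2)}\ge\cdots$ be the counts at cache $h$, and let $\lambda_h$ be the point of $I$ nearest to $D_{(k)}$. Then
\begin{multline*}
k\lambda_h+\sum_m(D_{hm}-\lambda_h)_+-K_h\\
=\sum_{i>k}(D_{(i)}-\lambda_h)_++\sum_{i\le k}(\lambda_h-D_{(i)})_+ .
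\end{multline*}
The first sum on the right vanishes unless $\lambda_h=\omega+t$. It involves the smallest counts, so it is at most $\sum_{m>k}(D_{hm}-\omega-t)_+$. In the same way, the second sum is at most $\sum_{m\le k}(\omega-t-D_{hm})_+$. Sum over $h$, divide by $L$, and use
\[
\frac1L\sum_h(\omega-t-D_{hm})_+=(\chi_m-\pi_m)(\omega-t).
\]
This gives $\frac kL\lambda(H)+\sum_m\chi_m(\lambda)\le\VL+Z_0$.

Weak duality gives $\AF^{\mathrm{pc}}\le\frac kL\lambda(H)+\sum_m\phi_m(\lambda)$. Hence
\[
\AF^{\mathrm{pc}}-\VL\le Z_0+Z_1+\sum_{m\in J}\sup_{I^H}(\phi_m-\chi_m).
\]
By \eqref{eq:critA}, the right side has mean $O(S\ell(\eta_L+1/n))$.
\end{proof}

\section{Multiple Video Policy Comparisons}\label{sec:multicomp}

In this section $\omega\to\infty$ and $k\ge\sqrt\omega$, so $|J|=O(kt/\omega)$. We write $\overline\Phi$ for the upper tail of the standard normal law.

\subsection{Comparison with the Earlier Hybrid}

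\begin{theorem}\label{thm:gain}
Fix $L\ge2$ and $\beta>0$. Let $\omega\to\infty$, $n/\log\omega\to\infty$, $k/\sqrt\omega\to\infty$ and $|M|\ge2k$. Then $E[V^*-\FF]=o(S)$, whereas for each $V\in\{\VL,\VR,\AF\}$,
\[
E[V-V^*]=(1+o(1))\frac{S}{2\beta}.
\]
This remains true if $V^*$ uses optimal whole placements in place of greedy peeling.
\end{theorem}

\begin{proof}
\emph{The earlier hybrid.} With either choice of whole placements, pricing storage at $\omega$ gives
\[
\FF\le V^*\le\omega S+\sum_m\max\{\pi_m(\omega),\pw_m(\omega)\}.
\]
Up to a total error $Z_1$, a popular video contributes $\pi_m(\omega)$ and an unpopular one contributes zero. A critical video contributes at most $\pi_m(\omega)_++\pw_m(\omega)$. The mean of $\pi_m(\omega)$ is $(n/L)(d_m-\omega)$, and for critical $m$ its variance is $O(n\omega)$. Also
\[
\omega S+\frac nL\sum_m(d_m-\omega)_+=E\FF .
\]
By \eqref{eq:critW}, it follows that
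\begin{align*}
E[V^*-\FF]&=O\big(S\epsilon+|J|(\sqrt{n\omega}+t+nt^2/\omega)\big)\\
&=S\cdot O\big(\sqrt{\ell/n}+\ell^{3/2}/\sqrt\omega\big)=o(S).
\end{align*}

\emph{The other policies.} We have $\VL\le\VR\le\AF\le\Lambda_\phi(\omega)$. Let $W=\omega S+\sum_m\chi_m(\omega)$. By \eqref{eq:critA} and \eqref{eq:outside},
\[
E[\Lambda_\phi(\omega)-W]=O(S\ell(\eta_L+1/n))=o(S).
\]
It suffices to show that $E[\VL-\FF]$ and $E[W-\FF]$ are both asymptotic to $S/(2\beta)$.

Fix a cache $h$, and let
\begin{align*}
Q^+(y)&=|\{m>k:D_{hm}>y\}|,\\
Q^-(y)&=|\{m\le k:D_{hm}\le y\}|.
\end{align*}
Exactly $k-Q^-+Q^+$ counts exceed $y$, so $K_h=\int_0^\infty\min\{k,k-Q^-+Q^+\}\,dy$. Also $\sum_{m\le k}D_{hm}=\int_0^\infty(k-Q^-)\,dy$. By symmetry among the caches,
\begin{align}
\frac{E[\VL-\FF]}S&=\frac1k\int_0^\infty E\min\{Q^+,Q^-\}\,dy,\label{eq:int1}\\
\frac{E[W-\FF]}S&=\frac1k\int_0^\omega\! EQ^-dy+\frac1k\int_\omega^\infty\! EQ^+dy.\label{eq:int2}
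\end{align}

Put $y=\omega+z\sqrt\omega$, $r=k/\sqrt\omega$ and $v_m=|d_m-\omega|/\sqrt\omega$. Chernoff's bound with parameter $\omega^{-1/2}$ gives
\begin{align*}
P\{D_{hm}>y\}&\le e^{1-z-v_m}&&(m>k),\\
P\{D_{hm}\le y\}&\le e^{1+z-v_m/2}&&(m\le k).
\end{align*}
For $m\le k_1$ we have $v_m\ge c|m-k|/r$. Hence $EQ^-=O(re^z)$, and the range $y<\omega/2$ contributes $o(1)$ to \eqref{eq:int1} and \eqref{eq:int2}. By \eqref{eq:far}, deleting the videos $m>k_1$ from $Q^+$ then changes both expressions by $o(1)$. After this deletion, $EQ^+=O(re^{-z})$.

Fix $z$. If $|m-k|/r\to x$, then $v_m\to\beta x$ and $\operatorname{Var}D_{hm}\sim\omega$. The central limit theorem and dominated convergence give
\[
\frac{EQ^\pm}r\to\int_0^\infty\overline\Phi(\pm z+\beta x)\,dx=\frac{G(\pm z)}\beta,
\]
where $G(z)=\int_z^\infty\overline\Phi$. The counts at $h$ are cells of a multinomial vector, so they are negatively associated \cite{JP}. Thus $\operatorname{Var}Q^\pm\le EQ^\pm$. Since $r\to\infty$, $Q^\pm/r$ converges in $L^2$ to $G(\pm z)/\beta$.

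Now $dy/k=dz/r$. As functions of $z$, both integrands converge to $G(|z|)/\beta$ and are $O(e^{-|z|})$. Both \eqref{eq:int1} and \eqref{eq:int2} therefore tend to $(2/\beta)\int_0^\infty G=1/(2\beta)$.
\end{proof}

The hypotheses of Theorem~\ref{thm:gain} and Theorem~\ref{thm:main}(iii) can hold together, for example when $n$ is of order $\log^2\omega$ and $k$ is of order $\omega$. In such systems the ranked hybrid is exactly optimal with probability tending to one, while the earlier hybrid obtains a vanishing share of the benefit of adaptation.

\subsection{Comparison with All Placements on the Grid}

The value $\VG$ allows any multiple of $1/L$ at every cache. It also allows every video to be split into separately stored parts, and it places no limit on computation. The next result shows that this freedom does not reduce the loss to first order.

\begin{theorem}\label{thm:converse}
Fix $L\ge3$ and $\beta>0$. Let $\omega\to\infty$ with $n\ge\omega^3$, $k\ge\omega$ and $|M|\ge2k$. Then
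\begin{gather*}
E[\AF-\VG]\ge c\,S\omega^{-\gamma}(\log\omega)^{-1-\gamma},\\
E[\AF-\VR]=(1+o(1))\,E[\AF-\VG].
\end{gather*}
\end{theorem}

\begin{proof}
Let
\begin{align*}
X&=\min_{\lambda\in I}\sum_{m\in J}(\phi_m-\chi_m)(\lambda),\\
X'&=\sum_{m\in J}\sup_{\lambda\in I}(\pg_m-\chi_m)(\lambda).
\end{align*}
Evaluating $\Lambda_{\pg}$ at minimizers on $I$ of $\Lambda_\phi$ and of $\Lambda_\psi$, we obtain from \eqref{eq:dual}--\eqref{eq:outside} that
\begin{gather*}
\AF-\VG\ge X-X'-Z_0,\\
0\le\VG-\VR\le X'+Z_0+Z_1 .
\end{gather*}
By \eqref{eq:critG}, $EX'=O(S\ell\eta_{L-1})$. This is $o(S\omega^{-\gamma}\ell^{-1-\gamma})$, because $1/(2L-4)>\gamma$. Both claims will follow from
\begin{equation}\label{eq:goal}
EX\ge c\,S\omega^{-\gamma}\ell^{-1-\gamma}.
\end{equation}
We prove this by finding, at each price, many videos that benefit from fragments of size $1/(L-1)$.

\emph{Distribution of the counts.} For $m\in J$, let $P_m(y)$ be the fraction of caches with $D_{hm}>y$, and let
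\[
\delta_m=\sup_{\omega-t\le y\le\omega+2t}\Big|P_m(y)-\overline\Phi\Big(\frac{y-d_m}{\sqrt\omega}\Big)\Big| .
\]
We have $\operatorname{Var}D_{hm}=\omega(1+O(t/\omega))$. By the Berry--Esseen theorem, $EP_m(y)$ is within $O(t/\omega)$ of the normal tail, uniformly in $y$. Resampling one peer changes $nP_m(y)$ by at most $2L$, and changes it with probability at most $2p(m)$. The Efron--Stein inequality gives $\operatorname{Var}P_m(y)=O(\omega/n)=O(\omega^{-2})$. Only $O(t)$ integer thresholds occur, so $E\delta_m=O(t/\omega)$.

\emph{Choice of videos.} For a small constant $c_0>0$, put
\[
s=\sqrt{\omega/\ell},\qquad q=c_0(s/\omega)^{1/(L-1)}=c_0(\omega\ell)^{-\gamma},
\]
and define $z$ by $\overline\Phi(z)=q$. Since $\gamma\le1/4$, we have $0\le z\le\sqrt\ell$. The normal hazard rate at $x\ge0$ is at most $x+1$. Hence, for large $\omega$,
\[
\overline\Phi(z+2/\sqrt\ell)\ge e^{-3}q\ge q/25 .
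\]
Call $m\in J$ \emph{good} if $\delta_m\le q/50$. The expected number of critical videos that are not good is $O(|J|t/(\omega q))=o(ks/\omega)$.

For $\lambda\in I$, let $J(\lambda)$ consist of the videos with
\[
z\sqrt\omega\le\lambda-d_m\le z\sqrt\omega+s .
\]
These videos are critical because $\kappa\ge3$. Consecutive means in this range differ by $O(\omega/k)$, and $|M|\ge2k$. So $|J(\lambda)|\ge cks/\omega$ for every $\lambda\in I$.

\emph{The gain.} Let $m\in J(\lambda)$ be good, and let $A=\{h:D_{hm}>\lambda\}$. Then $|A|\le2qn$, and at least $qn/50$ caches have $D_{hm}>\lambda+s$. The placement $\mathbf 1_A/(L-1)$ has waste at most $\nu_L(A)$. Since $1/(L-1)-1/L\ge1/L^2$,
\[
(\phi_m-\chi_m)(\lambda)\ge\frac{nsq}{50L^2}-\nu_L(A).
\]
The set $A$ is random, so we bound $\nu_L$ uniformly. For a fixed set $A'$, the variable $\nu_L(A')$ is binomial with mean at most $\mu'(A')=n\omega(|A'|/n)^L$. Thus $E\exp(\nu_L(A')-2\mu'(A'))\le1$. As in \eqref{eq:union}, the variable
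\[
Y_m=\max_{A'}\big[\nu_L(A')-2\mu'(A')\big]\ge0
\]
has mean at most $n$. Moreover $\mu'(A)\le2^Lc_0^{L-1}nsq$. For small $c_0$ we conclude that
\[
(\phi_m-\chi_m)(\lambda)\ge\frac{nsq}{100L^2}-Y_m .
\]
All other terms in the definition of $X$ are nonnegative, and neither goodness nor $Y_m$ depends on $\lambda$. Therefore
\[
EX\ge(c-o(1))\frac{ks}\omega\cdot\frac{nsq}{100L^2}-n|J| .
\]
The first term has order $Sq/\ell$, and the second is $O(S\sqrt{\ell/\omega})$. This proves \eqref{eq:goal}.
\end{proof}

\section{Conclusion and Future Work}\label{sec:con}

Keeping coded fragments only where they are most requested gives a hybrid that is never worse than the best hybrid of \cite{YH}. Under random connections and Zipf demand, its expected loss per stored copy against the adaptive fractional optimum vanishes as the load grows. In the regime of Theorem~\ref{thm:gain}, the corresponding loss of the best earlier hybrid tends to $1/(2\beta)$. In the regime of Theorem~\ref{thm:converse}, the new loss per copy is $\omega^{-\gamma+o(1)}$, and no placement on the same grid is asymptotically better.

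The loss bounds concern heavy load, and we have not optimized their constants. The system simulated in \cite{YH} has $\omega\approx1.4$, where only Theorem~\ref{thm:main}(i) applies. Sharp bounds at such loads remain open. It is also open whether some other fixed fragment size gives an exponent larger than $\gamma$.

\end{document}
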